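# Tight Generalization Bounds for Classifier Chains with Dependent Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, how much a classifier chain can overfit as a function of the dependence between its labels. Let $\rho_s$ measure how well the $k$-th label can be predicted from the input and the labels at least $s$ positions earlier. With $m$ examples and base classes of VC dimension $d\ge 8$, the worst expected gap between the test and training errors of link $k$ is of order
$$\min_{0\le t\le k}\Big\{\rho_t\mathbf 1_{t<k}+\sqrt{\frac dm\sum_{s<t}\rho_s^2\log_2(s+2)}\Big\}.$$
This holds for every $k$, every $m$ and every sequence $(\rho_s)$. The lower bound is attained by greedily trained linear classifiers with Markovian labels, under any tie-breaking. For symmetric Markovian labels, the relaxation time replaces the length of the chain in the rate.

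## 1 Introduction

A classifier chain (CC) predicts several binary labels in turn, and each link uses the earlier predictions as extra features [1, 2]. All links are fitted on one sample. The features given to a link are therefore already adapted to that sample, and the complexity of the link's own class does not control its generalization error.

Moura, Amini, Louhichi and Clausel [3] proposed to account for this effect with coefficients that measure dependence between labels, with Markovian labels as their main example. Their bound adds these coefficients to a Rademacher complexity, so it does not vanish as the sample grows. Alternatively, one can treat the chain as a single network, whose VC dimension gives the rate $\sqrt{dk\log k/m}$ [4]. This VC bound is tight for unions of halfspaces [5], but it uses neither the label dependence nor the greedy training. Other guarantees rely on margins [6], or on realizability by one rule shared across positions [7]. To our knowledge, no earlier work determines how label dependence affects the rate.

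**Contributions.** We prove the lower bound in the abstract for the algorithm of [3] with linear links (Theorem 3). We match it for all VC classes and all sequential training rules (Theorem 2), and deduce the exact order of the excess risk (Theorem 4). These results show how far the bound of [3] can be improved. For balanced labels, one of its two coefficients is necessary and the other can be removed. For unbalanced labels, it fails as a bound on the test error.

The lower bound uses a distribution on which halfspaces are maximally expressive at all scales at once. At a single scale, it is a variant of the dyadic constructions of [5, 8, 9]. The idea of correcting the preceding unit with a new threshold unit comes from the tower algorithm [10].

The upper bound uses a maximal inequality that discounts each link's complexity by $\rho_s^2$. Without the discount, this is a standard bound on selection bias [11]. Related discounts occur in sequential source coding [12] and, through injected noise, in iterative learning [13].

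**Organization.** Section 2 gives the framework and the maximal inequality. Section 3 proves the bounds and compares them with [3]. Section 4 concludes.

## 2 Framework and Definitions

We write $[a]=\{1,\dots,a\}$ and $v_{[a]}=(v_1,\dots,v_a)$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. We make the usual measurability assumptions.

We study a fixed link $k$, so later labels play no role. The sample consists of $m$ independent copies $(x_i,y_i^{(1)},\dots,y_i^{(k)})$ of $(X,Y^{(1)},\dots,Y^{(k)})\in\mathcal X\times\{\pm1\}^k$. Link $j$ has a class $\mathcal F_j$ of functions from $\mathcal X\times\{\pm1\}^{j-1}$ to $\{\pm1\}$.

### 2.1 The CC algorithm and its generalization gap

Functions $f_j\in\mathcal F_j$ define predictors
$$h_j(x)=f_j\big(x,h_1(x),\dots,h_{j-1}(x)\big).$$
Let $\mathcal H_j$ be the $\sigma$-field generated by the training inputs, their first $j$ labels and an independent random seed. A training rule is *sequential* if its $j$-th output $\hat f_j$ is $\mathcal H_j$-measurable. This allows surrogate losses, regularization and training on the true earlier labels.

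The CC algorithm of [3] is the sequential rule in which $\hat f_j$ minimizes the training error of $h_j$, with the earlier links fixed. Equivalently, it maximizes $\operatorname{cor}_j(h_j)$, where
$$\operatorname{cor}_j(h)=\frac1m\sum_{i=1}^m y_i^{(j)}h(x_i).$$
Ties may be broken in any sequential way.

With $\hat f_1,\dots,\hat f_{k-1}$ in place, let $\mathcal L(f)$ and $\hat{\mathcal L}_m(f)$ be the test and training errors of $h_k$ when $f_k=f$. The generalization gap is
$$\Delta_k=\sup_{f\in\mathcal F_k}\big|\mathcal L(f)-\hat{\mathcal L}_m(f)\big|.$$

### 2.2 Dependency profiles

**Definition 1.** A *profile* is a sequence $1=\rho_0\ge\rho_1\ge\dots\ge\rho_k\ge0$. A distribution *obeys* it if, almost surely,
$$\big|\mathbb E[Y^{(k)}\mid X,Y^{(1)},\dots,Y^{(k-s)}]\big|\le\rho_s\qquad(0\le s\le k).$$
For $d\ge1$, set
$$\Lambda_t=\sum_{s=0}^{t-1}\rho_s^2\log_2(s+2),\qquad 
\Psi_d=\min_{0\le t\le k}\Big\{\rho_t\mathbf 1_{t<k}+\sqrt{d\Lambda_t/m}\Big\}.$$

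Note that $m^{-1/2}\le\Psi_d\le1$. The coefficient $\rho^{(k)}$ of [3] equals
$$\big\|\mathbb E[Y^{(k)}\mid X,Y^{(1)},\dots,Y^{(k-1)}]-\mathbb EY^{(k)}\big\|_\infty .$$
When $\mathbb EY^{(k)}=0$, it is the smallest admissible $\rho_1$. The other coefficients $\gamma_\ell^{(k)}$ of [3] are the worst-case $\ell_1$ distances between the conditional and unconditional joint laws of the $k$-th labels of $m-\ell$ examples.

**The Markovian setting.** Suppose that each label is the previous one, flipped independently with probability $(1-\rho)/2$, where $\rho\in[0,1]$. The first label may depend arbitrarily on $X$. We can then take $\rho_s=\rho^s$ for $s<k$. With $\tau=\min\{k,1/(1-\rho)\}$,
$$\Psi_d\asymp\min\Big\{1,\sqrt{d\tau\log(2\tau)/m}\Big\}.\tag{1}$$
The choices $t=0$ and $t=k$ give the upper estimate. For the lower one, $\rho^t\ge1/2$ when $t\le\tau/2$, and hence $\Lambda_t\ge c\tau\log(2\tau)$ when $t>\tau/2$.

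We now bound the effect of choices made while the last label is only partly revealed. Call an adapted sequence $(M_j)$ in $\mathbb R^m$ a *product martingale* if it starts at $0$ and, given the past, the coordinates of $M_j$ are independent with mean vector $M_{j-1}$.

**Proposition 1.** *Let $(M_j)_{0\le j\le J}$ be a product martingale with $\|M_j\|_\infty\le r_j$, where $0\le r_1\le\dots\le r_J\le1$. Let $T_j\in[N_j]$ be adapted to the same filtration. Fix vectors $u_v\in\mathbb R^m$ with $\|u_v\|_2\le R$, indexed by $v\in\prod_j[N_j]$. Then, with probability at least $1-\delta$,*
$$\langle u_{T_{[J]}},M_J\rangle\le2R\sqrt{\sum_{j=1}^J r_j^2\ln N_j+\ln\frac1\delta}.$$

We use hypercontractivity in the following form.

**Theorem 1** (Bonami–Beckner [14]). *Let $W$ be a multilinear polynomial and let $\xi$ be uniform on $\{\pm1\}^m$. If $1<p'\le p$ and $\alpha^2\le(p'-1)/(p-1)$, then $\|W(\alpha\xi)\|_p\le\|W(\xi)\|_{p'}$.*

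**Proof of Proposition 1.** By a limiting argument, we may assume $r_1>0$. Fix $\theta>0$. We attach a multilinear polynomial to every prefix of an index sequence. For a full sequence $v$, let
$$W_v(x)=\prod_{i=1}^m\big(\cosh(\theta u_{v,i})+x_i\sinh(\theta u_{v,i})\big).$$
By convexity, $W_v(x)\ge e^{\theta\langle u_v,x\rangle}$ on $[-1,1]^m$. For a prefix $v$ of length $j-1$, let $W_v$ be the multilinear polynomial that equals $\max_{a\in[N_j]}W_{va}$ on $\{\pm r_j\}^m$.

The polynomial $W_v-W_{va}$ is nonnegative at the vertices of $[-r_j,r_j]^m$. Being multilinear, it is nonnegative on the whole box. Also, by conditional independence, $W_v(M_j)$ has conditional mean $W_v(M_{j-1})$. Thus $W_{T_{[j]}}(M_j)$ is a supermartingale, and
$$\mathbb E e^{\theta\langle u_{T_{[J]}},M_J\rangle}\le W_\emptyset(0).$$

Define $\|W\|_{(r)}=\|W(r\xi)\|_{1+r^{-2}}$. By Theorem 1, this is nondecreasing in $r$. Bounding a maximum of powers by their sum gives, for $v$ of length $j-1$ and with $r_{J+1}=1$,
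$$\|W_v\|_{(r_j)}\le N_j^{r_j^2}\max_a\|W_{va}\|_{(r_j)}\le N_j^{r_j^2}\max_a\|W_{va}\|_{(r_{j+1})}.$$
For a full sequence, $\|W_v\|_{(1)}^2=\prod_i\cosh(2\theta u_{v,i})\le e^{2\theta^2R^2}$. Therefore
$$W_\emptyset(0)=\mathbb EW_\emptyset(r_1\xi)\le\|W_\emptyset\|_{(r_1)}\le\exp\Big(\theta^2R^2+\sum_jr_j^2\ln N_j\Big).$$
Markov's inequality, optimized over $\theta$, completes the proof. $\square$

## 3 Analyses of the Generalization Error

### 3.1 Upper bound

We pass from finite choices to VC classes by chaining. We use Haussler's bound [15]: on any $m$ points, a class of VC dimension at most $d$ has an $\varepsilon$-cover in normalized Hamming distance of size at most $e(d+1)(2e/\varepsilon)^d$.

**Proposition 2.** *Suppose that each $\mathcal F_j$ has VC dimension at most $d$. Fix $t\in[k]$ and $m$ inputs to link $k-t+1$. Let $(M_j)_{k-t\le j\le k}$ be a product martingale with $\|M_{k-s}\|_\infty\le\rho_s$, and let $f_j\in\mathcal F_j$, $j>k-t$, be adapted to its filtration. Let $\mathbf h\in\{\pm1\}^m$ be the final output of these links on the fixed inputs. With probability at least $1-\delta$,*
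$$|\langle\mathbf h,M_k\rangle|\le C\sqrt{m\big(d\Lambda_t+\ln(1/\delta)\big)}.$$

**Proof.** For each level $\ell\ge0$, we run an approximate chain from the same inputs. On reaching link $j=k-s$, it holds $m$ augmented inputs. Take a cover of $\mathcal F_j$ on these inputs at radius $4^{-\ell}(s+2)^{-2}$, chosen as a fixed function of the inputs. Let $T_j^\ell$ index an element closest to the values of $f_j$, and append that element in place of those values.

The indices are adapted, and they determine the final output $\mathbf h^\ell$. If $\mathbf h^\ell$ and $\mathbf h$ differ at a point, consider the first link at which the two chains disagree there. That link receives the same input in both chains, so the disagreement is an error of its cover. Hence the normalized distance from $\mathbf h^\ell$ to $\mathbf h$ is at most $\sum_s4^{-\ell}(s+2)^{-2}<4^{-\ell}$.

Put $u^\ell=\mathbf h^\ell-\mathbf h^{\ell-1}$, with $\mathbf h^{-1}=0$. Then $\mathbf h=\sum_{\ell\ge0}u^\ell$ and $\|u^\ell\|_2\le6\cdot2^{-\ell}\sqrt m$. The vector $u^\ell$ is determined by the indices at levels $\ell$ and $\ell-1$. At link $k-s$, the logarithm of the number of index pairs is at most $Cd(\ell+1)\log_2(s+2)$. Index sequences that violate the norm bound never occur, and we assign them the zero vector.

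Apply Proposition 1 to $\pm u^\ell$, each with failure probability $2^{-\ell-2}\delta$. Summing gives
$$|\langle\mathbf h,M_k\rangle|\le\sum_{\ell\ge0}12\cdot2^{-\ell}\sqrt{m\big(Cd(\ell+1)\Lambda_t+\ln(2^{\ell+2}/\delta)\big)}.$$
Since $d\Lambda_t\ge1$, this proves the claim. $\square$

**Theorem 2.** *Suppose that the distribution obeys $(\rho_s)$ and that each $\mathcal F_j$ has VC dimension at most $d$. For every sequential training rule, with probability at least $1-\delta$,*
$$\Delta_k\le C\Big(\Psi_d+\sqrt{\ln(1/\delta)/m}\Big).$$

**Proof.** Let $t$ attain the minimum in $\Psi_d$. The case $t=0$ is trivial, so assume $t\ge1$. Set
$$\mu_i^{(j)}=\mathbb E[y_i^{(k)}\mid\mathcal H_j],\qquad M_j=\tfrac12\big(\mu^{(j)}-\mu^{(k-t)}\big).$$
Given $\mathcal H_{k-t}$, the first $k-t$ links are fixed. Since the examples are independent, $(M_j)_{j\ge k-t}$ is a product martingale, and $\|M_{k-s}\|_\infty\le\rho_s$. With $\mathbf h=(h_k(x_i))_i$,
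$$2\big(\mathcal L(f)-\hat{\mathcal L}_m(f)\big)=\frac2m\langle\mathbf h,M_k\rangle+\Big(\frac1m\langle\mathbf h,\mu^{(k-t)}\rangle-\mathbb E[Y^{(k)}h_k(X)]\Big),$$
where the last expectation is over a test example.

The choice of $f$ that maximizes $|\langle\mathbf h,M_k\rangle|$ is $\mathcal H_k$-measurable. Proposition 2 therefore controls the first term uniformly in $f$. If $t<k$, the second term has absolute value at most $\rho_t+\rho_k\le2\rho_t$, and we are done.

If $t=k$, let $\mu(x)=\mathbb E[Y^{(k)}\mid X=x]$. The second term is bounded in absolute value by
$$\Gamma=\sup_h\Big|\frac1m\sum_i\mu(x_i)h(x_i)-\mathbb E[\mu(X)h(X)]\Big|,$$
where $h$ ranges over the outputs of all chains. Symmetrization with independent fair signs $\xi_i$ gives
$$\mathbb E\Gamma\le\frac2m\mathbb E\sup_h\Big|\sum_i\xi_i\mu(x_i)h(x_i)\Big|.$$
Condition on the inputs. Apply Proposition 2 to the martingale that jumps to $(\xi_i\mu(x_i))_i$ at its first step and then stays constant. This is allowed because $|\mu|\le\rho_k\le\rho_s$, and the maximizing chain is adapted. Integrating the tail gives $\mathbb E\Gamma\le C\sqrt{d\Lambda_k/m}$. Finally, changing one example changes $\Gamma$ by at most $2/m$, so McDiarmid's inequality finishes the proof. $\square$

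### 3.2 Lower bound

We first show that a greedy link must make progress whenever it can alter its predecessor locally. Put $h_0\equiv1$. Say that link $j$ can *overwrite* a set $S$ if, for each $e\in\{\pm1\}$, some member of $\mathcal F_j$ predicts $e$ on the training inputs in $S$ and agrees with $h_{j-1}$ on the others.

Suppose that $S=\{\psi>0\}$, where $\psi$ is affine in the features and nonzero on the sample. Then the linear classifier
$$e\cdot\operatorname{sign}\big(\psi+H(1+e\,h_{j-1})\big)\tag{2}$$
overwrites $S$ when $H$ is large enough.

**Proposition 3.** *Let $Y^{(j)}$ be a fair sign independent of $X$. Fix a partition of $\mathcal X$ into $N$ equiprobable cells and a function $V:\mathcal X\to\{\pm1\}$. Suppose that, for every assignment $\sigma$ of signs to cells, the training inputs can be split into $q$ sets that link $j$ can overwrite, with $\sigma(\operatorname{cell}(x))V(x)$ constant on each set. Then CC satisfies*
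$$\mathbb E\operatorname{cor}_j(h_j)\ge\Big(1-\frac1q\Big)\mathbb E\operatorname{cor}_j(h_{j-1})+\frac1{2q}\min\Big\{1,\sqrt{N/m}\Big\}.$$

**Proof.** For each cell, let $W$ be the sum of $y_i^{(j)}V(x_i)$ over its examples, and let $\sigma$ be the sign of $W$. Put $F(x)=\sigma(\operatorname{cell}(x))V(x)$. Overwriting one of the $q$ sets with the value of $F$ gives $q$ candidate predictors. Their average on the sample is $(1-1/q)h_{j-1}+F/q$. The correlation of $h_j$ is at least that of this average.

With $\nu=m/N$, we have $\mathbb EW^2=\nu$ and $\mathbb EW^4\le\nu+3\nu^2$. Hölder's inequality gives
$$\mathbb E|W|\ge(\mathbb EW^2)^{3/2}(\mathbb EW^4)^{-1/2}.\tag{3}$$
Thus $\mathbb E\operatorname{cor}_j(F)=\mathbb E|W|/\nu\ge(1+3\nu)^{-1/2}\ge\frac12\min\{1,\nu^{-1/2}\}$. $\square$

To obtain the logarithm in $\Lambda_t$ in dimension $n$, we need $N$ of order $nq\log q$. Different links need different values of $q$, so one distribution must provide all of them.

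**Proposition 4.** *For all integers $D,A\ge1$, there is a finitely supported distribution on $\mathbb R^{6D}$ with the following property. For each $a\in[A]$, there are a partition of the support into $Da2^{a-1}$ equiprobable cells and a sign function $V$ such that, for every assignment $\sigma$ of signs to cells, the support splits into $2^{a+1}$ sets, each cut out by a halfspace, on each of which $\sigma(\operatorname{cell}(x))V(x)$ is constant.*

**Proof.** Draw independently and uniformly
$$g\in[D],\qquad\omega,\omega'\in\{\pm1\}^A,\qquad\lambda\in\big\{(i-\tfrac12)/A!:i\in[A!]\big\}.$$

*The cells.* Fix $a\in[A]$ and put $l=\lceil\lambda a\rceil$. Then $l$ is uniform on $[a]$. The number $\lambda a$ is at distance at least $1/(2A!)$ from the integers, so $\lceil(1-\lambda)a\rceil=a+1-l$. Define
$$\operatorname{cell}=(g,l,\omega_{[l-1]},\omega'_{[a-l]}),\qquad V=\omega_l\,\omega'_{a+1-l}.$$
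This gives $Da2^{a-1}$ equiprobable cells.

*The splitting.* For $v,u\in\{\pm1\}^a$, let $R(v,u)$ be the condition
$$\omega_{[l]}=v_{[l]}\quad\text{and}\quad\omega'_{[a+1-l]}=u_{[a+1-l]}.$$
Given $\sigma$ and $e\in\{\pm1\}$, define $v=v(g,u,e)$ recursively by
$$v_i=e\,u_{a+1-i}\,\sigma(g,i,v_{[i-1]},u_{[a-i]}),\qquad i=1,\dots,a.$$
Let $S_{u,e}$ be the set of points that satisfy $R(v(g,u,e),u)$. A point belongs to $S_{u,e}$ exactly when $u_{[a+1-l]}=\omega'_{[a+1-l]}$ and
$$\omega_i=e\,u_{a+1-i}\,\sigma(g,i,\omega_{[i-1]},u_{[a-i]}),\qquad i=1,\dots,l.$$
The equation for $i=l$ says that $e=\sigma(\operatorname{cell})V$. Those for $i=l-1,\dots,1$ then determine $u_{a+2-l},\dots,u_a$ in turn. So every point lies in exactly one of the $2^{a+1}$ sets $S_{u,e}$, and $\sigma(\operatorname{cell})V=e$ on that set.

*The embedding.* Let $\kappa=1/(4A!)$. For a large number $B$, define
$$\phi(\omega)=\sum_{i=1}^A\omega_i(i-1+\kappa)^{-B},$$
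padding shorter strings with ones. If $\omega$ and $v$ first differ at position $i$, then $|\phi(\omega)-\phi(v)|\sim2(i-1+\kappa)^{-B}$ as $B\to\infty$. Moreover, $i-1+\kappa$ exceeds $\lambda a$ if $i>l$, and is smaller than $\lambda a$ if $i\le l$. The same holds for $\omega'$ and $u$, with $1-\lambda$ and $a+1-l$ in place of $\lambda$ and $l$. Consequently,
$$Q=(\lambda a)^{2B}\big(\phi(\omega)-\phi(v)\big)^2+\big((1-\lambda)a\big)^{2B}\big(\phi(\omega')-\phi(u)\big)^2$$
tends to $0$ if $R(v,u)$ holds, and to infinity otherwise. There are finitely many cases. We can therefore fix $B$ so that $\phi$ is injective and $Q<1$ is equivalent to $R(v,u)$, for all $a,v,u$ at once.

For fixed $a,v,u$, the quantity $Q$ is linear in the six features
$$\lambda^{2B}\phi(\omega)^p,\qquad(1-\lambda)^{2B}\phi(\omega')^p,\qquad p=0,1,2,$$
which do not depend on $a$. Put these features in the $g$-th block of $\mathbb R^{6D}$, with zeros elsewhere. This map is injective. Choosing in block $g$ the coefficients of $Q$ for $(v(g,u,e),u)$ gives a halfspace that cuts out $S_{u,e}$. $\square$

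We now combine the two propositions, choosing a scale for each link.

**Theorem 3.** *Let $n\ge6$ and $D=\lfloor n/6\rfloor$. Suppose that each $\mathcal F_j$ contains all linear threshold functions of $x\in\mathbb R^n$ and, if $j>1$, the preceding prediction. For every $m$, $k$ and profile $(\rho_s)$, there is a distribution obeying the profile under which CC satisfies*
$$\mathbb E\big[\mathcal L(\hat f_k)-\hat{\mathcal L}_m(\hat f_k)\big]\ge\frac{\Psi_D}{128}.$$
*Its labels are fair signs that form a Markov chain independent of $X$. The law of $X$ depends only on $n$ and $m$.*

**Proof.** Take $X$ from Proposition 4 with $A=\lceil\log_2(4m)\rceil$, padded with zeros. Let $Y^{(1)}$ be an independent fair sign. For $1\le s<k$, obtain $Y^{(k-s+1)}$ by multiplying $Y^{(k-s)}$ by an independent sign of mean $\rho_s/\rho_{s-1}$, with $0/0=0$. Then
$$\mathbb E[y_i^{(k)}\mid\mathcal H_{k-s}]=\rho_s\,y_i^{(k-s)}\qquad(s<k),\tag{4}$$
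so the profile is obeyed.

Let $b_s=\mathbb E\operatorname{cor}_k(h_{k-s})$, so that $b_k=0$. Every predictor has test error $1/2$, so the expected gap is $b_0/2$. By (4), for $j=k-s$,
$$b_s=\rho_s\,\mathbb E\operatorname{cor}_j(h_j),\qquad b_{s+1}=\rho_s\,\mathbb E\operatorname{cor}_j(h_{j-1}).$$
Propositions 3 and 4, together with (2), give for every $a\in[A]$
$$b_s\ge(1-2^{-a-1})\,b_{s+1}+\frac{\rho_s}{2^{a+2}}\min\Big\{1,\sqrt{Da2^{a-1}/m}\Big\}.\tag{5}$$
In particular, all $b_s$ are nonnegative. If $m<D$, taking $s=0$ and $a=1$ gives $b_0\ge1/8$, which suffices.

Assume now that $m\ge D$. Let $t$ be the largest element of $[k]$ with $\rho_{t-1}^2\ge D\Lambda_t/m$; the value $t=1$ qualifies. Put $\eta=\sqrt{D\Lambda_t/m}$. If $t<k$, then maximality and $\Lambda_{t+1}\le3\Lambda_t$ give $\rho_t<\sqrt3\,\eta$. In all cases,
$$\Psi_D\le3\eta,\qquad\text{and}\qquad\rho_s\ge\eta\ \text{ for }s<t.$$

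For $s<t$, define weights $w_s=\rho_s^2\log_2(s+2)/\Lambda_t$, which sum to one. They satisfy
$$\frac1m\le w_s\le\frac2{s+2}.$$
The first inequality follows from $\rho_s\ge\eta$. The second follows from $\Lambda_t\ge\rho_s^2\log_2((s+2)!)$ and $r!\ge r^{r/2}$.

Choose the integer $a_s$ with $2/w_s\le2^{a_s}<4/w_s$. Then $\log_2(s+2)\le a_s\le A$, and
$$\frac{Da_s2^{a_s-1}}m\ge\frac{D\log_2(s+2)}{mw_s}=\frac{\eta^2}{\rho_s^2}.$$
Since $\eta/\rho_s\le1$, inequality (5) yields
$$b_s\ge(1-w_s/4)\,b_{s+1}+w_s\eta/16.$$
Iterate from $s=t-1$ down to $0$, using $\prod_s(1-w_s/4)\ge3/4$. We obtain $b_0\ge3\eta/64\ge\Psi_D/64$. $\square$

The two bounds match. They also determine how much the overfitting costs in test error.

**Theorem 4.** *Fix $m$, $k$ and a profile. Take suprema over distributions obeying the profile, classes of VC dimension at most $d$, and tie-breaking rules for CC. Then*
$$\sup\mathbb E\big[\mathcal L(\hat f_k)-\hat{\mathcal L}_m(\hat f_k)\big]\asymp\Psi_d\qquad(d\ge8),$$
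$$\sup\mathbb E\Big[\mathcal L(\hat f_k)-\inf_{f\in\mathcal F_k}\mathcal L(f)\Big]\asymp\min\{\rho_k,\Psi_d\}\qquad(d\ge9).$$

**Proof.** The smallest classes allowed in Theorem 3 have VC dimension at most $n+2$. Take $n=d-2$ and use $\Psi_D\ge\sqrt{D/d}\,\Psi_d$. With Theorem 2, this gives the first claim.

The excess risk is at most $2\Delta_k$. It is also at most $\rho_k$, because every test error is within $\rho_k/2$ of $1/2$. This gives the upper bound in the second claim.

For the lower bound, use the smallest classes in Theorem 3, with $n=d-3$ and the profile $(1,\rho_1/2,\dots,\rho_k/2)$. The final training correlation $Z\ge0$ satisfies $\mathbb EZ\ge c\Psi_d$. Theorem 2 and $\Psi_d\ge m^{-1/2}$ give $\mathbb EZ^2\le C\Psi_d^2$. By the Paley–Zygmund inequality, $\mathbb P(Z>c_1\Psi_d)\ge c_2$ for universal $c_1,c_2>0$.

Let $\varepsilon=\min\{\rho_k/2,c_1\Psi_d\}$. Add an input coordinate $U=Y^{(k)}\zeta$, where $\zeta$ is an independent sign of mean $\varepsilon$. The existing classifiers and their tie-breaking ignore $U$. Add the single classifier $U$ to $\mathcal F_k$, which raises its VC dimension by at most one. By Bayes' rule, the conditional mean at lag $s\ge1$ has absolute value at most
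$$\tanh\big(\operatorname{artanh}(\rho_s/2)+\operatorname{artanh}\varepsilon\big)\le\rho_s/2+\varepsilon\le\rho_s.$$
So the original profile is obeyed.

The training correlation $\bar\zeta$ of $U$ is independent of $Z$. Since $\varepsilon\le1/2$, the centered variable $W=\bar\zeta-\varepsilon$ has $\mathbb EW^4\le3(\mathbb EW^2)^2$. Combining (3) with $\mathbb E|W|\le2\sqrt{\mathbb EW^2\,\mathbb P(W<0)}$ gives $\mathbb P(\bar\zeta<\varepsilon)\ge1/12$.

With probability at least $c_2/12$, CC therefore rejects $U$, whose test error is $(1-\varepsilon)/2$. It selects instead a classifier with test error $1/2$. $\square$

**Comments.** We now compare these results with Theorem 2 of [3].

*Markovian labels.* With fair labels and a fixed correlation $0<\rho<1$, the coefficient $\gamma_1^{(k)}$ is the $\ell_1$ distance between $m-1$ biased coins and $m-1$ fair coins. It tends to $2$, so the bound of [3] eventually exceeds $1$. The true worst-case gap is (1), which vanishes uniformly in $k$. Its factor $\log(2\tau)$ cannot be removed, even for linear links.

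*Balanced labels.* If $\mathbb EY^{(k)}=0$, taking $t=1$ gives $\mathbb E\Delta_k\le C(\rho^{(k)}+\sqrt{d/m})$, with no $\gamma$ coefficient. Conversely, if $\rho_s=\rho$ for all $s\ge1$ and $k\ge m$, then $\Psi_D\ge\rho$. So the additive term $\rho^{(k)}$ is necessary, up to a constant, in any bound that depends only on $\rho^{(k)}$, $d$ and $m$.

*Unbalanced labels.* Apply Theorem 3 with the smallest classes, $n=6$, $k=m\ge2$ and $\rho_s=1/2$ for $s\ge1$. The expected gap is at least $1/256$, and the first $k-1$ labels all equal one sign $S$.

Append $S$ to the input and multiply every label by $S$. Replace each classifier $f(x,z)$, where $z$ is the vector of earlier predictions, by $Sf(x,Sz)$. All losses are unchanged, and the VC dimensions remain at most $8$. The first $k-1$ labels are now constant, and the last is independent of the input.

All the coefficients of [3] then vanish, and its bound would give an expected gap of $O(m^{-1/2})$. Thus that bound does not hold for the test error of the trained chain. This is why Definition 1 does not center the label.

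*Linear links that read all earlier predictions.* These classes have VC dimension at most $n+k$, so Theorems 2 and 3 match for them when $k=O(n)$. Long chains of this kind can need quadratically many examples, even in $\mathbb R^3$.

To see this, let $r=\lfloor k/2\rfloor\ge1$ and $X=(G,U,U^2)$, with $G,U$ independent and uniform on $[r]$. For $j\le r$, let $Y^{(j)}=1$ exactly when $G\ge j$. Let all later labels equal one independent fair sign.

The first $r$ links have zero training error. Hence, on the sample, every function of $G$ is affine in their predictions. By (2), each later link can overwrite every set
$$\{U=u,\ G\in I\}=\big\{(U-u)^2+\mathbf 1_{G\notin I}<\tfrac12\big\}.$$
Proposition 3 applies with $V\equiv1$, $N=r^2$ and $q=2r$. Starting from expected correlation zero and iterating at least $r$ times gives an expected gap of at least
$$\frac{1-e^{-1/2}}4\min\Big\{1,\frac{\lfloor k/2\rfloor}{\sqrt m}\Big\}.$$
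The Rademacher complexity of the last link is only $O(\sqrt{k/m})$. Theorem 2 gives $O(k\sqrt{\log k/m})$, so this example is optimal up to a factor $\sqrt{\log k}$.

## 4 Conclusion and perspectives

The worst-case generalization gap of a classifier chain is determined by how label dependence decays along the chain. A link $s$ positions back contributes complexity $d\rho_s^2\log(s+2)$, and all links at least $t$ positions back together cost at most a constant times $\rho_t$. Linear classifiers with Markovian labels attain this worst case for every profile and every sample size. In particular, when the input alone predicts the label well, the profile does not decay, and greedy training has the same worst-case rate as joint training.

Two questions remain open. Our lower bounds concern exact minimization of the 0–1 loss, as in [3], and we do not know whether they hold for regularized convex surrogates. For linear links that read all earlier predictions, we have not determined the exact rate when $k$ is much larger than the input dimension.
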